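# Sharp Limits on Evidence Bounds for Bayesian MEG/EEG Source Imaging with Inverse-Gamma Hyperpriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Competing MEG/EEG source models are commonly compared through lower bounds on the log evidence. Wipf and Nagarajan described four such bounds for Gaussian scale mixtures with covariance components and left open which is tightest. We answer this question for the conjugate inverse-Gamma hyperprior with shape $a$, components of equal dimension, and globally optimized bounds. Let there be $d$ components, $d_b$ sensors and $n$ time points. If $d\ge 2.37\,d_b$, the fixed-form Gaussian (Laplace) bound is strictly tightest for every lead-field and every data set. For dipolar components we find the exact threshold above which this holds for all $a$. Nevertheless, for fixed $a$, each of the four bounds misses the log evidence by an explicit positive constant times $d$, up to an error $O(nd_b\log(nd))$ that is uniform over lead-fields and data. A closed-form correction removes this loss. For fixed $n$ and $a\ge1$, with $d$ a sufficiently large fixed power of $d_b$, the corrected bound at the global optimum is within $(1+\varepsilon)d_b\log d$ of the log evidence. Achieving $(1-\varepsilon)d_b\log d$ for all lead-field matrices is NP-hard, even when hyperparameters within one nat of the global optimum are supplied.

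## I. Introduction

Magnetoencephalography (MEG) and electroencephalography (EEG) record the fields of neural currents at a few hundred sensors at most, while the number of candidate sources is far larger. Bayesian imaging methods resolve the ambiguity with a prior. Wipf and Nagarajan [17] showed that many of these methods arise from one hierarchical model,

$$B=\sum_{i=1}^{d}L_iS_i+\mathcal E. \tag{1}$$

Here $B\in\mathbb R^{d_b\times n}$ is the data and $L_i\in\mathbb R^{d_b\times r}$ is the lead-field of the $i$-th covariance component. The pseudo-source $S_i\in\mathbb R^{r\times n}$ has independent $\mathcal N(0,\gamma_i)$ entries, and $\mathcal E$ has independent $\mathcal N(0,\Sigma_\epsilon)$ columns with $\Sigma_\epsilon\succ0$ known. A component may represent a dipole or a cortical patch, and $d$ (written $d_\gamma$ in [17]) can reach $10^6$.

Choosing among such models calls for the evidence $p(B)$, an integral over all $d$ hyperparameters $\gamma_i$. Four lower bounds on $\log p(B)$ appear in [17]. They come from convex duality, a mean-field factorization, a Gaussian approximation to the posterior of $\log\gamma$, and a combination of the last two. Section V-C of that paper leaves open which is tightest. It is also natural to ask how far any of them lies from the evidence, and how much better a bound derived from the same optimization could be.

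Earlier work addresses parts of these questions. Palmer et al. [14] related the convex and mean-field approaches. Challis and Barber [5] proved that a Gaussian variational posterior on the *sources* gives a bound at least as tight as the convex one. Seeger and Nickisch [16] characterized when the convex bound leads to a convex optimization problem. The gap to the evidence has been analyzed as the sample size grows with the model held fixed, in regular models [18] and in singular ones [3]. Numerical studies have compared variational inference with sampling in MEG [13], and have found the free energy biased against overcomplete Student-t models [2]. We know of no earlier result that determines the gap for $d\gg d_b$ uniformly over lead-fields and data.

We obtain such results for the inverse-Gamma hyperprior [4], [15], [17, Eq. (19)]. This is the natural setting for a comparison, because conjugacy makes the mean-field bound computable. Our guarantees impose no incoherence, sparsity or signal-to-noise condition, and the data need not come from the model.

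Section II defines the four bounds and Section III orders them. Section IV locates the evidence itself, derives a corrected bound, and proves a matching limit on further improvement. Section V discusses consequences and limitations. The longer proofs are in the appendices.

## II. The Model and Its Evidence Bounds

### A. The Model

Throughout, $d\ge\max(d_b,3)$. The precisions $\tau_i=1/\gamma_i$ are independent Gamma variables with common shape $a>0$ and arbitrary rates. Rescaling each $L_i$ makes every rate equal to $a$, so that $\mathrm E\tau_i=1$. Then $\lambda_i=\log\gamma_i$ has density $\pi_a$, where

$$\pi_x(t)=\frac{e^{-x\psi(t)}}{Z(x)},\qquad \psi(t)=t+e^{-t}-1\ge0,\qquad Z(x)=\frac{e^x\Gamma(x)}{x^{x}}=\sqrt{\frac{2\pi}{x}}\,e^{\mu(x)}.$$

The function $\mu$ is the remainder in Stirling's formula. It satisfies $0<\mu(x)<1/(12x)$, and $\mu(x)\sim1/(12x)$ as $x\to\infty$.

Put $G_i=L_iL_i^T$, $X=\sum_i\gamma_iG_i$ and $\Sigma_b=\Sigma_\epsilon+X$. The log likelihood $\log p(B|\gamma)$, written $\ell(X)$ or $\ell(\lambda)$, is

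$$\ell(X)=-\tfrac12Q(X)-\tfrac n2\log|2\pi\Sigma_b|,\qquad Q(X)=\operatorname{tr}\big[B^T(\Sigma_\epsilon+X)^{-1}B\big].$$

Hyperparameter MAP estimation ($\gamma$-MAP), carried out in $\lambda$-space, maximizes

$$\Phi(\lambda)=\ell(\lambda)-a\sum_i\psi(\lambda_i),\qquad M\triangleq\max_\lambda\Phi(\lambda). \tag{2}$$

We use three elementary facts. First, as in [17, Appendix B],

$$Q=\min_S\Big\{\big\|B-\textstyle\sum_iL_iS_i\big\|^2_{\Sigma_\epsilon^{-1}}+\sum_i\tau_i\|S_i\|_F^2\Big\},$$

so $Q$ is concave in $\tau$. Second, for $c\ge1$,

$$X\preceq Y\preceq cX\quad\Longrightarrow\quad \ell(X)\le\ell(Y)+\tfrac12nd_b\log c. \tag{3}$$

Third, the resolution blocks $R_i=\gamma_iL_i^T\Sigma_b^{-1}L_i\succeq0$ satisfy $\sum_i\operatorname{tr}R_i\le d_b$, and

$$\frac{\partial\Phi}{\partial\lambda_i}=\tfrac12\gamma_i\|L_i^T\Sigma_b^{-1}B\|_F^2-\tfrac n2\operatorname{tr}R_i-a+a\tau_i. \tag{4}$$

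The first term is at most $Q(0)/2$, so $\ell$ is Lipschitz in $\lambda$. It is also bounded above.

Unless stated otherwise, $C$ denotes a constant that depends only on $a$, and on $\varepsilon$ where that appears. Its value may change between occurrences.

### B. Four Lower Bounds

Each bound is taken at the global optimum of its variational parameters.

1) *Convex bound* $F_{\rm CB}$ [17, Section III-C]: replace each marginal prior $p(S_i)$ by a minorant $c_i\exp(-\|S_i\|_F^2/2\gamma_i)$, integrate against $p(B|S)$, and take the logarithm.

2) *Mean-field bound* $F_{\rm MF}$ [17, Eq. (63)]: maximize $\mathrm E_q\log[p(B,S,\lambda)/q]$ over $q=q(S)q(\lambda)$.

3) *Laplace (fixed-form) bound* $F_{\rm LA}$ [17, Eq. (65)]: maximize $F(q)\triangleq\mathrm E_q\ell-\mathrm{KL}[q\|\pi_a^{\otimes d}]$ over Gaussian $q(\lambda)$.

4) *Combined bound* $F_{\rm LM}$ [17, Appendix D]: the mean-field bound with $q(\lambda)$ restricted to be Gaussian.

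The surrogate $\hat F$ of [17, Eq. (66)] is not a lower bound and is not considered here.

Direct integration gives

$$\mathrm{KL}[\mathcal N(m,V)\|\pi_x^{\otimes d}]=d\mu(x)+x\sum_i\psi\big(m_i-\tfrac12V_{ii}\big)+\tfrac12\big[\operatorname{tr}(xV)-d-\log|xV|\big]. \tag{5}$$

This has minimum $d\mu(x)$ and compact sublevel sets. In particular, the maximum defining $F_{\rm LA}$ is attained. Define

$$\kappa=a+\frac{nr}2,\qquad \delta=\log\frac{Z(a)}{Z(\kappa)}=\frac12\log\frac\kappa a+\mu(a)-\mu(\kappa).$$

The next lemma restates the equivalences of [14] and [17, Theorem 7] with the constants included.

**Lemma 1:** $F_{\rm CB}=F_{\rm MF}=M-d\delta$ and $F_{\rm LM}=F_{\rm MF}-d\mu(\kappa)$.

*Proof:* For a distribution $q$ on $S$, let

$$\Psi_q(\lambda)=\mathrm E_q\log\frac{p(B|S)p(S|\lambda)}{q(S)}-a\sum_i\psi(\lambda_i).$$

Then $\max_q\Psi_q(\lambda)=\Phi(\lambda)$. Collecting the terms in $\lambda$ gives

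$$\Psi_q(\lambda)=\Psi_q(\lambda^q)-\kappa\sum_i\psi(\lambda_i-\lambda_i^q),\qquad e^{\lambda_i^q}=\frac{a+\mathrm E_q\|S_i\|_F^2/2}{\kappa}.$$

The best $q(\lambda)$ is therefore a translate of $\pi_\kappa^{\otimes d}$, with value $\max_\lambda\Psi_q-d\delta$. By (5), the best Gaussian loses a further $d\mu(\kappa)$. Maximizing over $q(S)$ gives $F_{\rm MF}$ and $F_{\rm LM}$.

The same calculation gives $p(S_i)=e^{-\delta}\max_{\lambda_i}p(S_i|\lambda_i)e^{-a\psi(\lambda_i)}$. The minorants in this representation touch $p(S_i)$, and so are optimal, whenever $\gamma_i\ge a/\kappa$. Any minorant with smaller $\gamma_i$ lies below the one with $\gamma_i=a/\kappa$, which touches at zero. Hence $F_{\rm CB}=M-d\delta$. ∎

## III. Which Bound Is Tightest?

Lemma 1 leaves $F_{\rm LA}$ and $F_{\rm MF}$ to be compared. The former keeps the dependence between sources and hyperparameters but restricts the shape of $q(\lambda)$, while the latter does the reverse. The outcome is governed by

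$$\rho=1-\frac{d_b}{rd},$$

which measures how underdetermined the problem is.

**Theorem 1:**

(i) For every lead-field, noise covariance and data set,

$$F_{\rm LA}-F_{\rm MF}\ \ge\ d\left[\frac12\log\frac{\kappa}{\kappa-nr\rho^2/2}-\mu(\kappa)\right]\ >\ \frac{d\,(3nr\rho^2-1)}{12\kappa}.$$

Thus $F_{\rm LA}>F_{\rm MF}=F_{\rm CB}>F_{\rm LM}$ whenever $3nr\rho^2\ge1$, and in particular whenever $d\ge2.37\,d_b$.

(ii) If $r=1$ and $3n\rho^2<1$, then $F_{\rm LA}<F_{\rm MF}$ for some shape $a$, lead-field, noise covariance and data set.

*Proof of (i):* Let $\hat\lambda$ maximize $\Phi$, and let $q_v=\mathcal N(\hat\lambda+\tfrac v2\mathbf 1,\,v\,\mathrm{Id})$. The drift keeps $\mathrm E\tau_i=e^{-\hat\lambda_i}$. Hence $\mathrm E\,Q\le Q(\hat\lambda)$ by concavity, and $\mathrm E\psi(\lambda_i)=\psi(\hat\lambda_i)+v/2$.

For $D=\log|\Sigma_b|$ we have $\partial_iD=\operatorname{tr}R_i$ and $\partial_i^2D=\operatorname{tr}R_i-\operatorname{tr}R_i^2$. The heat equation gives

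$$\frac{\mathrm d}{\mathrm dv}\mathrm E_{q_v}D=\frac12\mathrm E\sum_i(\partial_i+\partial_i^2)D=\frac12\mathrm E\Big[rd-\sum_i\operatorname{tr}\big((\mathrm{Id}-R_i)^2\big)\Big]\le\frac{rd}2(1-\rho^2). \tag{6}$$

The inequality follows from Cauchy–Schwarz and $\sum_i\operatorname{tr}(\mathrm{Id}-R_i)\ge rd\rho$. With $\kappa'=\kappa-nr\rho^2/2$ we obtain

$$F(q_v)\ge M-\tfrac12d\kappa'v+\tfrac d2\log(2\pi ev)-d\log Z(a).$$

Taking $v=1/\kappa'$, and then using $1-\rho^2\le2d_b/(rd)$,

$$F_{\rm LA}\ \ge\ M-d\mu(a)-\frac d2\log\frac{\kappa'}a\ \ge\ M-d\mu(a)-\frac{nd_b}{2a}. \tag{7}$$

The first inequality of (7) and Lemma 1 give the first claimed inequality. The second follows from $-\log(1-t)\ge t$ and $\mu(\kappa)<1/(12\kappa)$. ∎

Part (ii) is proved in Appendix A. Note that the Gaussian used above has an isotropic covariance, so constructing it requires no $d\times d$ Hessian.

## IV. Distance to the Evidence

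### A. A Corrected $\gamma$-MAP Bound

By Lemma 1, the mean-field bound lies $d\delta$ below the $\gamma$-MAP optimum $M$. The evidence itself stays within a distance of $M$ that is only logarithmic in $d$.

**Theorem 2:**

(i) Let $0<\theta\le1$ with $\theta<a$, and let $c_\theta=a^\theta\Gamma(a-\theta)/\Gamma(a)$. For every lead-field, noise covariance, data set and $\lambda$,

$$\log p(B)\ \ge\ F_\theta(\lambda)\triangleq\Phi(\lambda)-\frac{nd_b}{2\theta}\log\big[c_\theta(d+1)^{1-\theta}\big]. \tag{8}$$

(ii) For every $\varepsilon>0$, lead-field, noise covariance and data set,

$$\log p(B)\ \le\ M+(1+\varepsilon)\,d_b\log d+Cnd_b\log(2nd_b\log d). \tag{9}$$

(iii) Fix $a,n,r,d_b$ and let $d\to\infty$. With extrema taken over lead-fields, noise covariances and data,

$$\frac{\sup\,[\log p(B)-M]}{\log d}\to d_b,\qquad \frac{\inf\,[\log p(B)-M]}{\log d}\to-\frac{nd_b}2\Big(\frac1a-1\Big)_+.$$

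*Proof of (i):* Multiply each $\gamma_i=e^{\lambda_i}$ by an independent draw $\xi_i$ from the hyperprior, and let $q$ be the resulting law. Since $\mathrm E\xi_i^{-1}=1$, its divergence from the hyperprior is $a\sum_i\psi(\lambda_i)$, and $\mathrm E_qQ\le Q(\lambda)$.

Let $w_i=\operatorname{tr}R_i/d_b$, evaluated at $\lambda$, and let $w_0=1-\sum_iw_i\ge0$. The arithmetic–geometric mean inequality for eigenvalues, followed by Jensen's inequality, gives

$$\mathrm E_qD-D(\lambda)\le d_b\,\mathrm E\log\Big(w_0+\sum_iw_i\xi_i\Big)\le\frac{d_b}\theta\log\Big(w_0^\theta+\sum_iw_i^\theta\,\mathrm E\xi_i^\theta\Big).$$

Here $\mathrm E\xi_i^\theta=c_\theta\ge1$ and $\sum_{i=0}^dw_i^\theta\le(d+1)^{1-\theta}$. Now use $\log p(B)\ge F(q)$. ∎

For $a>1$, the choice $\theta=1$ gives

$$\log p(B)\ \ge\ \Phi(\lambda)-\frac{nd_b}2\log\frac a{a-1}.$$

This holds at every iterate of every $\gamma$-MAP algorithm and costs nothing beyond evaluating the objective.

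Part (ii) is the main technical result and is proved in Appendices B and C. The term $d_b\log d$ reflects the number of ways to select $d_b$ dominant components. Part (iii) is proved in Appendix E.

### B. Analysis of the Four Bounds

**Theorem 3:** Uniformly over lead-fields, noise covariances and data,

$$\begin{aligned}
\log p(B)-F_{\rm LA}&=d\,\mu(a)+O(nd_b\log(nd)),\\
\log p(B)-F_{\rm MF}=\log p(B)-F_{\rm CB}&=d\,\delta+O(nd_b\log(nd)),\\
\log p(B)-F_{\rm LM}&=d\,[\delta+\mu(\kappa)]+O(nd_b\log(nd)).
\end{aligned}$$

The implied constants depend only on $a$.

Theorem 2 gives $\log p(B)=M+O(nd_b\log(nd))$, so the last two lines follow from Lemma 1. The first needs (7) and a matching upper bound valid for all Gaussians, including correlated ones. That bound is proved in Appendix D.

For $a=n=r=1$, the three losses are about $0.081$, $0.229$ and $0.284$ nats per component. The last two grow like $\frac12\log n$, whereas the first does not depend on $n$.

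### C. A Limit on Further Improvement

Theorem 2(iii) limits corrections that depend only on $a$ and the dimensions. A more elaborate method could inspect the lead-field, evaluate derivatives at the optimum, or search for other modes. The next result covers all such methods.

**Theorem 4:** Fix a rational $a>0$, an integer $n\ge1$, a number $\varepsilon\in(0,1)$ and an integer $c\ge2/\varepsilon$. Consider rational instances of (1) with $r=1$, $\Sigma_\epsilon=\mathrm{Id}$ and $d=d_b^{\,c}$, each supplied with a rational $\hat\gamma$ satisfying $\Phi(\log\hat\gamma)\ge M-1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on every such instance, a number $F$ with

$$F\le\log p(B)\le F+(1-\varepsilon)\,d_b\log d.$$

The proof is in Appendix E. Because $\hat\gamma$ is supplied, this obstruction is separate from the difficulty of optimizing the $\gamma$-MAP cost.

For $a\ge1$, Theorems 2 and 4 match. Take $\theta$ close to $1$, and take $c$ large in terms of $a$, $n$ and $\varepsilon$. Then (8) and (9), the latter applied with $\varepsilon/2$, give on the same instances

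$$F_\theta(\log\hat\gamma)\le\log p(B)\le F_\theta(\log\hat\gamma)+(1+\varepsilon)\,d_b\log d.$$

## V. Discussion

For the conjugate covariance component model, the results can be summarized as follows.

- At the dimensions typical of source imaging, the optimized fixed-form bound is the tightest of the four bounds in [17], whatever the head model and data.
- All four bounds lose a constant per component when $d\gg nd_b\log(nd)$. For two models sharing $a$ and $r$, with $d_1\ge d_2$ components, the mean-field estimate of the log Bayes factor is shifted toward the smaller model by $\delta(d_1-d_2)+O(nd_b\log(nd_1))$. The leading term cancels between models of equal size.
- The correction (8) removes the linear loss while remaining a lower bound. For $a\ge1$, in the regime of Section IV-C, no polynomial-time processing of the $\gamma$-MAP solution improves its leading worst-case error unless $\mathrm P=\mathrm{NP}$.

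Several limitations remain. The accuracy guarantees concern global optima, although (8) is a valid lower bound at every $\lambda$. The constants $C$ have not been optimized and are not uniform as $a\to0$. The extremal examples use abstract lead-field matrices, so physical head models may permit smaller errors. The log-normal hyperprior of [7] is not covered.

## Appendix A: Sharpness of the Ordering Threshold

By the Schur–Horn theorem [10], there is a $d\times d$ orthogonal projection of rank $d_b$ with constant diagonal. Factor it as $L^TL$ with $LL^T=\mathrm{Id}$. Take $B=0$ and $\Sigma_\epsilon=\sigma^2\mathrm{Id}$. At $\lambda=0$, every $1-R_i$ equals

$$\rho_\sigma=1-\frac{d_b}{d(1+\sigma^2)}.$$

Fix $\sigma>0$ with $3n\rho_\sigma^2<1$, and let $a\to\infty$ with everything else fixed. The function $\ell$ does not depend on $a$ and has bounded derivatives of orders one to three. Put $g=\nabla\ell(0)$.

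Let $\mathcal N(m,V)$ attain $F_{\rm LA}$. By (7), $F_{\rm LA}\ge\ell(0)-O(1/a)$, so the divergence (5) is bounded. Hence $m=O(a^{-1/2})$ and $V=O(1/a)$. It follows that $\mathrm E\ell=\ell(0)+o(1)$, so the divergence tends to zero. Therefore $m=o(a^{-1/2})$ and $aV\to\mathrm{Id}$.

Write $y_i=m_i-V_{ii}/2$. Taylor expansion and the calculation in (6) give

$$\mathrm E\ell=\ell(0)+g^Ty-\frac{nd(1-\rho_\sigma^2)}{4a}+o(1/a).$$

Since $\psi(t)\sim t^2/2$ as $t\to0$,

$$\ell(0)+g^Ty-a\sum_i\psi(y_i)\le\ell(0)+\frac{\|g\|^2}{2a}+o(1/a)=\Phi(g/a)+o(1/a)\le M+o(1/a).$$

Combining these with (5), Lemma 1, $\mu(a)\sim1/(12a)$ and $\delta\sim n/(4a)$ yields

$$F_{\rm LA}-F_{\rm MF}\le\frac{d\,(3n\rho_\sigma^2-1)}{12a}+o(1/a).$$

This is negative for large $a$, which proves Theorem 1(ii). ∎

## Appendix B: Two Auxiliary Results

The first lemma is a version of the classical maximal-volume principle [9].

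**Lemma 2:**

(i) Any finite family of positive semidefinite $d_b\times d_b$ matrices has a subfamily of at most $d_b$ members whose sum $H$ satisfies $Y\preceq d_b^2H$ for every member $Y$ of the family.

(ii) Let $G=\sum_iG_i\ne0$. There are a set $P$ of at most $d_b$ indices and weights $0<w_j\le2d$, $j\in P$, such that $w_jG_j\preceq G$ and $G\preceq2d_b^3\sum_{j\in P}w_jG_j$.

*Proof:* (i) Write each member as a sum of at most $d_b$ terms $vv^T$. Among all these vectors, choose a basis of their span with maximal volume. Let $H$ be the sum of the members that supply basis vectors. By Cramer's rule, every $v$ has coefficients in $[-1,1]$ in this basis, so $vv^T\preceq d_bH$.

(ii) Put $h_i=\operatorname{tr}(G^+G_i)$, so that $G_i\preceq h_iG$ and $\sum_ih_i\le d_b$. The components with $h_i<1/(2d)$ sum to at most $G/2$. Apply (i) to the matrices $G_i/h_i$ for the remaining components. This gives $G/2\preceq\sum_ih_id_b^2H\preceq d_b^3H$. Take $w_j=1/h_j$. ∎

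The second lemma shows that $\Phi$ has no long flat ridges, however ill-conditioned the lead-field or large the data.

**Lemma 3:** Let $I$ be a set of $k\le d_b$ indices, and fix $\lambda_j$ arbitrarily for $j\notin I$. Then

$$\int e^{\Phi(\lambda)}\,\mathrm d\lambda_I\le e^M(2nd_b)^{Cd_b}.$$

*Proof:* Assume $k\ge1$. Let $\mathcal Z\subset\mathbb R^k$ be the set where $|\partial_i\Phi|\le a/2$ for all $i\in I$. Following Ekeland's argument [6], for a given $\lambda_I$ maximize $\Phi(\lambda'_I)-\frac a2\|\lambda'_I-\lambda_I\|_1$ over $\lambda_I'$. A maximizer exists and lies in $\mathcal Z$. Hence

$$\Phi(\lambda)\le M-\tfrac a2\operatorname{dist}_1(\lambda_I,\mathcal Z).$$

We will cover $\mathcal Z$ by $(2d_b)^{Cd_b}$ cubes of side $s=Cd_b\log(2nd_b)$. Each cube contributes at most $e^M(s+4/a)^k$ to the integral, so this proves the lemma.

*1) A linear system with bounded entries.* Since $\Phi$ depends on $L_i$ only through $G_i$, we may give each $L_i$ exactly $d_b$ columns. Let $V=[\sqrt{\gamma_i}L_i]_{i\in I}$, which has $p\le d_b^2$ columns. Write $i(\alpha)$ for the component containing column $\alpha$. The matrix $\Sigma_0=\Sigma_b-VV^T\succ0$ is fixed. Put

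$$A=V^T\Sigma_0^{-1}V,\qquad y=V^T\Sigma_0^{-1}B,\qquad u=V^T\Sigma_b^{-1}B,$$

so that $(\mathrm{Id}+A)u=y$. By (4), on $\mathcal Z$ the rows $u_{(i)}$ belonging to component $i$ satisfy

$$\tfrac a2\le\tfrac12\|u_{(i)}\|_F^2+a\tau_i\le\tfrac12(3a+nd_b). \tag{10}$$

Choose $J$ to maximize the principal minor $|A_{JJ}|$, counting the empty minor as $1$. Then $|J|\le d_b$. Let $N$ be the complement of $J$, and let $E=A_{JJ}^{-1}A_{JN}$. Block elimination gives $(\mathrm{Id}+T)u=x$, where

$$T=\begin{bmatrix}A_{JJ}^{-1}&E\\-E^T&A_{NN}-A_{NJ}E\end{bmatrix},\qquad x=\begin{bmatrix}A_{JJ}^{-1}y_J\\y_N-E^Ty_J\end{bmatrix}.$$

The diagonal blocks of $T$ are positive semidefinite, so $T+T^T\succeq0$. Their diagonal entries are the factors by which the minor changes when one index is deleted from or added to $J$. Exchanging $\alpha\in J$ for $\beta\in N$ multiplies the minor by at least $E_{\alpha\beta}^2$. By maximality, all entries of $T$ therefore lie in $[-1,1]$.

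Set $\sigma_\alpha=-1$ on $J$ and $\sigma_\alpha=1$ on $N$. For fixed $J$, the entries of $T$ and the rows of $x$ have the form

$$T_{\alpha\beta}=T^0_{\alpha\beta}\,e^{(\sigma_\alpha\lambda_{i(\alpha)}+\sigma_\beta\lambda_{i(\beta)})/2},\qquad x_\alpha=x^0_\alpha\,e^{\sigma_\alpha\lambda_{i(\alpha)}/2}, \tag{11}$$

with $T^0$ and $x^0$ independent of $\lambda_I$.

*2) A graph on the components.* Let $\Theta=(2nd_b)^C$ with $C$ large, and fix a point of $\mathcal Z$. By (10), all the quantities $\tau_i$, $\|x_\alpha\|$ and $|T_{\alpha\beta}|$ are at most $\Theta$. Call one of them *moderate* if it is at least $1/\Theta$.

Call $i\in I$ a *root* if $\tau_i$ is moderate, or if $\|x_\alpha\|$ is moderate for some $\alpha$ with $i(\alpha)=i$. Join distinct components $i(\alpha)$ and $i(\beta)$ when $|T_{\alpha\beta}|$ is moderate.

Every connected class of this graph contains a root. Otherwise, let $U$ be the set of rows of a class with no root. Then

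$$(\mathrm{Id}+T_{UU})u_U=x_U-T_{UU^c}u_{U^c}.$$

Since $T+T^T\succeq0$, this gives $\|u_U\|_F\le(\sqrt p+p\|u\|_F)/\Theta$. Also $\tau_i<1/\Theta$ throughout the class. For large $C$, this contradicts the lower bound in (10).

*3) The covering.* Choose a spanning tree of each class, rooted at a root. Record $J$, and record one moderate quantity for each chosen root and each tree edge. There are at most $(p+1)^{d_b}(1+p+p^2)^k\le(2d_b)^{Cd_b}$ possible records.

By (11), a record confines $\lambda_i$ at each chosen root, and one of $\lambda_i\pm\lambda_j$ along each edge, to a fixed interval of length at most $4\log\Theta$. All points with the same record therefore lie in one cube of side $4k\log\Theta$. ∎

## Appendix C: Upper Bound on the Evidence

We prove Theorem 2(ii). Expectations are under the hyperprior, so $p(B)=\mathrm Ee^{\ell(X)}$. The case $G=0$ is trivial. Otherwise take $P$ and $w_j$ from Lemma 2(ii), and set $w_j=0$ off $P$.

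*1) Parameters.* Let $K_0=(C_0nd_b\log d)^2$. The constant $C_0\ge2$ is chosen last, and no other constant depends on it.

If $a\le1$, set $\omega=\eta=1$ and $\bar\gamma=2+2\log d$. If $a>1$, fix constants $\omega,\bar\gamma,g$ and define $\eta$ by

$$\frac1a<\omega<\min\Big(1,\frac{1+\varepsilon}a\Big),\qquad \frac a{a-1}<\bar\gamma<g<\frac1{1-\omega},\qquad \eta=\min\Big(1,\frac{g-\bar\gamma}{2d_b^3K_0}\Big).$$

In both cases $a\omega\le1+\varepsilon$.

There is a constant $z>0$ such that a single hyperparameter $\gamma$ satisfies

$$\mathrm E\big[e^{zs(\gamma-\bar\gamma)};\,s\gamma\le1\big]\le e^{1/d}\qquad\text{for all }s\ge0. \tag{12}$$

Indeed, convexity gives

$$\mathrm E[e^{zs\gamma};s\gamma\le1]\le1-\Pr(s\gamma>1)+(e^z-1)\,\mathrm E[s\gamma;s\gamma\le1],$$

and there are three cases.

- For $a>1$, choose $z$ with $(e^z-1)a/(a-1)\le z\bar\gamma$.
- For $a<1$, the density is proportional to $\gamma^{-a-1}e^{-a/\gamma}$. Comparing $e^{-a/\gamma}$ with $e^{-as}$ on either side of $1/s$ gives $\mathrm E[s\gamma;s\gamma\le1]\le\frac a{1-a}\Pr(s\gamma>1)$. Choose $z$ with $e^z-1\le(1-a)/a$.
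- For $a=1$, we have $\mathrm E[s\gamma;s\gamma\le1]\le s(1+\log_+\frac1s)\le s(1+\log d)+1/d$. Choose $z=1/2$.

*2) Dominant components.* Apply Lemma 2(i) to the matrices $\max(\gamma_i,\eta w_i)G_i$. Split the selected indices according to which argument attains the maximum. This gives disjoint sets $I$ and $J\subset P$ with $|I|+|J|\le d_b$. With

$$H_I=\sum_{i\in I}\gamma_iG_i,\qquad H=H_I+\eta\sum_{j\in J}w_jG_j,$$

the following event holds:

$$\mathcal A_{I,J}:\qquad\eta G\preceq2d_b^6H,\qquad\gamma_jG_j\preceq d_b^2H\ \text{ for all }j\notin I.$$

These events cover the hyperparameter space. We claim that

$$\mathrm E\big[e^{\ell(X)};\mathcal A_{I,J}\big]\le e^MK_0^{Cnd_b}\,d^{a\omega|J|}. \tag{13}$$

There are at most $2^{d_b}$ choices of $J$, and at most $(2d)^{d_b-|J|}$ choices of $I$ for each. Summing (13) therefore proves (9). From now on, fix $I$ and $J$ and write $\mathcal A=\mathcal A_{I,J}$.

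*3) The remaining components.* Condition on a value of $\gamma_I$ for which $\eta G\preceq2d_b^6H$. On the range of $H$, put $\hat G_j=d_b^{-2}H^{-1/2}G_jH^{-1/2}$. Then $\mathcal A$ is the intersection of the independent events $\gamma_j\|\hat G_j\|\le1$, $j\notin I$. Applying (12) to each eigenvalue gives

$$\mathrm E\big[e^{z(\gamma_j-\bar\gamma)\hat G_j};\,\gamma_j\|\hat G_j\|\le1\big]\preceq e^{1/d}\,\mathrm{Id}.$$

Let $U$ be the largest eigenvalue of $\sum_{j\notin I}(\gamma_j-\bar\gamma)\hat G_j$. The Golden–Thompson inequality [8] states that $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for symmetric $Y,Y'$. Using it once for each $j$, as in Ahlswede and Winter [1], gives $\mathrm E[e^{zU};\mathcal A\mid\gamma_I]\le e\,d_b$.

Define

$$K_*=\max(1,U,\tau_1,\dots,\tau_d),\qquad W=\exp\Big(\frac a2\sum_{i\in I}\tau_i\Big),\qquad \zeta=\min(z,a/2).$$

Since $\mathrm Ee^{a\tau_j/2}=2^a$, Markov's inequality gives

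$$\Pr(\mathcal A,\ K_*>K\mid\gamma_I)\le C\,d\,We^{-\zeta K}. \tag{14}$$

*4) Two comparison integrals.* For $R\ge1$, put $Y_1=G+RH_I$ and $Y_2=G+RH$. Both correspond to hyperparameters equal to $1+R\gamma_i$ on $I$ and to $1$ outside $I\cup J$. On $J$ the hyperparameters are $1$ for $Y_1$, and $1+R\eta w_j\le3Rd$ for $Y_2$.

Substitute $\lambda_i'=\log(1+R\gamma_i)$ for $i\in I$, with Jacobian $\mathrm d\lambda_i/\mathrm d\lambda_i'=1+\tau_i/R$. In the new variable, the measure $e^{a\tau_i/2}\pi_a(\lambda_i)\,\mathrm d\lambda_i$ has density at most

$$CR^a(1+\tau_i)^{a+1}e^{-a\tau_i/2}e^{-a\psi(\lambda_i')}\le CR^ae^{-a\psi(\lambda_i')}.$$

Lemma 3, together with $\psi(t)\le t$ for $t\ge0$, now gives

$$\mathrm E\big[We^{\ell(Y_1)}\big]\le e^M(2nd_bR)^{Cd_b},\qquad \mathrm E\big[We^{\ell(Y_2)}\big]\le e^M(2nd_bR)^{Cd_b}d^{a|J|}. \tag{15}$$

*5) Large values of $K_*$.* Let $K\ge K_0$. Each of $n$, $d_b$, $\bar\gamma$ and $1/\eta$ is at most $K^C$. On $\mathcal A\cap\{K_*\le K\}$,

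$$X\preceq\bar\gamma G+2d_b^2KH,\qquad G\preceq KX,\qquad H\preceq H_I+\eta d_bG\preceq2d_bKX. \tag{16}$$

Take $R=K^{C_1}$ with $C_1$ a large constant. Then $X\preceq Y_2$ and $Y_1\preceq Y_2\preceq K^CX$. By (3),

$$\ell(X)\le\ell(Y_2)+Cnd_b\log K. \tag{17}$$

By (14), (15) and (17), the part of (13) coming from $K/2<K_*\le K$ is at most

$$e^MK^{Cnd_b}d^{1+ad_b}e^{-\zeta K/2}.$$

We have $nd_b\log d\le\sqrt K/C_0$ and $\log K\le2\sqrt K$. For large $C_0$, the last display is thus at most $e^{M-\zeta K/4}$, and its sum over $K=2K_0,4K_0,\dots$ is at most $e^M$.

*6) The main contribution.* Take $K=K_0$. We show that on $\mathcal A\cap\{K_*\le K_0\}$,

$$\ell(X)\le(1-\omega)\ell(Y_1)+\omega\,\ell(Y_2)+Cnd_b\log K_0. \tag{18}$$

For $a\le1$ this is (17). For $a>1$, (16) and the choice of $\eta$ give $X\preceq gY$, where $Y=G+2d_b^2K_0H_I$. Define the constant $s_0>0$ by $1/g=1-\omega+\omega s_0$. For large $C_1$, we have $Y\preceq Y_1$ and $Y/s_0\preceq Y_2$. The function $s\mapsto Q(Y/s)$ is concave, so

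$$Q(X)\ge Q(gY)\ge(1-\omega)Q(Y)+\omega Q(Y/s_0)\ge(1-\omega)Q(Y_1)+\omega Q(Y_2).$$

The determinants are controlled by $Y_1\preceq Y_2\preceq K_0^CX$, and (18) follows. Hölder's inequality, (15) and $W\ge1$ complete the proof of (13). ∎

## Appendix D: Upper Bound on the Laplace Free Energy

To complete Theorem 3 we show that

$$F_{\rm LA}\le M-d\mu(a)+C\Delta,\qquad\Delta\triangleq nd_b\log(nd).$$

Let $q$ be an optimal Gaussian, with marginals $q_j$. Expectations are now under $q$. Optimality of its mean gives $\mathrm E\nabla\Phi=0$, so (4) implies

$$\sum_j\mathrm E\tau_j\le d+\frac{nd_b}{2a}. \tag{19}$$

Put $T=d\,d_b^2$. For each $\lambda$, Lemma 2(i) supplies a set $I=I(\lambda)$ with $|I|\le d_b$ and $X\preceq T\sum_{i\in I}\gamma_iG_i$. Take the first such set in a fixed ordering. Let $\lambda^I$ equal $\lambda_i+\log T$ on $I$ and $0$ elsewhere. Then

$$X(\lambda)\preceq X(\lambda^I)\preceq\Big(T+\sum_j\tau_j\Big)X(\lambda).$$

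Combine (3), (19), Jensen's inequality and the identity $\psi(\lambda_i)=\psi(\lambda_i+\log T)-\log T+\tau_i-\tau_i/T$. This yields

$$\mathrm E\Phi(\lambda)\le\mathrm E\Big[\Phi(\lambda^I)-a\sum_{j\notin I}\psi(\lambda_j)-a\sum_{i\in I}\tau_i\Big]+C\Delta. \tag{20}$$

To bound the entropy of $q$, consider

$$\nu(\lambda)=\sum_{|I'|\le d_b}e^{\Phi(\lambda^{I'})-M}\prod_{j\notin I'}q_j(\lambda_j).$$

Lemma 3 gives $\log\int\nu\le C\Delta$. By Gibbs' inequality, the entropy is at most $C\Delta-\mathrm E\log\nu$. Keep only the term $I'=I(\lambda)$ of $\nu$ and add (20). With $f_j=\log(q_j/\pi_a)$, evaluated at $\lambda_j$, we get

$$F_{\rm LA}\le M+C\Delta-\mathrm E\Big[\sum_{j\notin I}f_j+a\sum_{i\in I}\tau_i\Big].$$

Consequently, for every $t\ge0$,

$$F_{\rm LA}\le M+C\Delta+d_bt-\sum_{j=1}^d\mathrm E\min(f_j,\ t+a\tau_j). \tag{21}$$

Let $t_0=2\mu(a)+1$. We claim that every univariate Gaussian $q_j$ satisfies

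$$\mathrm E\min(f_j,\ t+a\tau_j)\ge\mu(a)-Ce^{-t}\qquad(t\ge t_0). \tag{22}$$

As the mean and log variance of $q_j$ leave compact sets, $\int\min(q_j,\pi_a)\to0$. So outside a compact set depending only on $a$,

$$\Pr(f_j\le t_0)\le e^{t_0}\int\min(q_j,\pi_a)\le\tfrac12.$$

The negative part of a log density ratio has mean at most $1/e$. Outside the compact set, the left side of (22) is therefore at least $t_0/2-1/e\ge\mu(a)$.

Inside the compact set, (5) gives $\mathrm Ef_j\ge\mu(a)$, while

$$\mathrm E(f_j-a\tau_j-t)_+\le e^{-t}\,\mathrm Ee^{f_j-a\tau_j}=e^{-t-a}Z(a)\int q_j(y)^2e^{ay}\,\mathrm dy\le Ce^{-t}.$$

This proves (22). Taking $t=t_0+\log d$ in (21) finishes the proof. ∎

## Appendix E: Hardness and Extremal Examples

In this appendix, constants may depend on $a$ and $n$.

*1) Construction.* We reduce from PARTITION, which is NP-complete [11]: given positive integers $y_1,\dots,y_k$, decide whether some signed sum $\sum_i\pm y_i$ vanishes. We may assume that $k$ exceeds any fixed constant. Set

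$$d_b=k+1,\qquad d=d_b^{\,c},\qquad m=\Big\lfloor\frac{d-k}{2k}\Big\rfloor,\qquad Y=1+\sum_iy_i,\qquad h=(dY)^{C_2k},\qquad x=h^4,$$

where $C_2$ is a large integer constant.

The columns form $k$ groups, and each column carries an integer label. A column of group $i$ with label $l$ is $e_i+(l/h)e_{k+1}$. Group $i$ contains $m$ columns labeled $y_i$, $m$ labeled $-y_i$, and one *marked* column. The marked label is $Y$ for $i<k$ and $-(k-1)Y$ for $i=k$. Pad the lead-field to $d$ columns with zeros, which changes neither $M$ nor $p(B)$.

The first column of $B$ is $h^2(e_1+\dots+e_k)$, and its other columns are zero. The instance has polynomial bit length.

Call a choice of one column per group *balanced* if its labels sum to zero, and let $\mathcal N$ be the number of balanced choices. The all-marked choice is balanced. A nonempty proper subset of the marked labels sums to a nonzero multiple of $Y$, which unmarked labels cannot cancel. Thus $\mathcal N=1$ on negative instances and $\mathcal N\ge m^k$ on positive ones.

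Call a quantity *negligible* if its absolute value is at most $(dY)^{Ck}x^{-1/C}$, with $C$ independent of $C_2$. For large $C_2$, every negligible quantity below is smaller than $1/4$.

*2) The likelihood.* Let $T_i$ be the sum of the hyperparameters in group $i$. Given $\gamma$, the first $k$ sensors are independent, so

$$p(B|\gamma)=(2\pi)^{-nd_b/2}\,\chi\prod_{i=1}^k\phi(T_i),$$

where

$$\phi(T)=(1+T)^{-n/2}e^{-x/(2(1+T))},\qquad\chi=\sigma^{-n}e^{-u^2/(2\sigma^2)}\le1.$$

Here $\sigma^2\ge1$ is the conditional variance of the last sensor given the others. Its conditional mean at the first time point is

$$u=h\sum_{i=1}^k\frac{\sum_{j\in\text{group }i}\gamma_jl_j}{1+T_i},$$

where $l_j$ is the label of column $j$.

Call a group *clean with leader $j$* if $\gamma_j\ge x^{0.9}$ and its other hyperparameters sum to at most $x^{0.4}$. Suppose all groups are clean, with leaders $j_i$. Then $u-h\sum_il_{j_i}$ is negligible. Predicting the last sensor from the others with coefficients $l_{j_i}/h$ gives

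$$\sigma^2\le1+h^{-2}\sum_i\Big[l_{j_i}^2+\sum_{j\in\text{group }i}\gamma_j(l_j-l_{j_i})^2\Big],$$

so $\sigma^2-1$ is negligible. Hence $1-\chi$ is negligible if the leaders are balanced, and $\chi$ is negligible otherwise.

*3) The evidence.* Recall that $\kappa=a+n/2$. For a specified leader,

$$C^{-1}x^{-\kappa}\le\mathrm E[\phi(T_i);\ \text{clean with leader }j]\le Cx^{-\kappa}.$$

For the upper bound, use $\gamma_j\le1+T_i\le2\gamma_j$ and integrate $C\gamma_j^{-\kappa-1}e^{-x/(4\gamma_j)}$. For the lower bound, restrict to $x\le\gamma_j\le2x$, and note that the other hyperparameters sum to at most $x^{0.4}$ with probability at least $1/2$.

A group that is not clean falls into one of two cases.

- All its hyperparameters are below $x^{0.9}$. Then $\phi\le\exp(-x^{0.1}/(4d))$.
- One is at least $x^{0.9}$ and another is at least $x^{0.4}/d$. This has probability at most $Cd^{2+a}x^{-1.3a}$, and $\phi\le Cx^{-n/2}$ always.

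Both cases contribute a negligible multiple of $x^{-\kappa}$ to $\mathrm E\phi(T_i)$. Expanding over the independent groups gives

$$\log p(B)=-\kappa k\log x+\log\mathcal N+O(k). \tag{23}$$

*4) The supplied hyperparameters.* Consider one group, with total $T$ and largest hyperparameter $\gamma_1\ge T/d$. For $j\ne1$,

$$\psi(\log\gamma_j)\ge\log(1+\gamma_j/\gamma_1)-6/\gamma_1.$$

Indeed, the right side is nonpositive if $\gamma_j\le6$, and otherwise the left side exceeds $\log6-1>\log2$. Summing, and using $\psi(\log\gamma_1)\ge\log\gamma_1-1$, gives

$$\sum_j\psi(\log\gamma_j)\ge\log T-1-6d^2/T.$$

If $T\ge x^{0.9}$, then up to a negligible error,

$$\log\phi(T)-a\sum_j\psi(\log\gamma_j)\le-\kappa\log(1+T)-\frac x{2(1+T)}+a\le-\kappa\log\frac x{2\kappa}-\kappa+a.$$

If $T<x^{0.9}$, the left side is at most $-x^{0.1}/4$, which is smaller still. Since $\chi\le1$, we have, up to a negligible error,

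$$M\le-\frac{nd_b}2\log2\pi+k\Big[-\kappa\log\frac x{2\kappa}-\kappa+a\Big]. \tag{24}$$

Let $\hat\gamma$ equal $x/(2\kappa)$ on marked columns and $1$ elsewhere. All its groups are clean and its leaders are balanced, so it attains (24) up to a negligible error. Thus $\Phi(\log\hat\gamma)\ge M-1$, whatever the answer to the PARTITION instance.

*5) Proof of Theorem 4.* By (23), $\log p(B)+\kappa k\log x$ is $O(k)$ on negative instances. On positive instances it is at least

$$k\log m-O(k)\ge(1-\varepsilon/2)\,k\log d-O(k).$$

For large $k$, the separation exceeds $(1-\varepsilon)d_b\log d$ by a positive multiple of $k\log d$. An algorithm with the stated accuracy would therefore decide PARTITION. ∎

*6) Proof of Theorem 2(iii).* Part (ii) bounds the first limit from above. Part (i), with $\theta\uparrow\min(a,1)$, bounds the second from below. It remains to give examples. We may take $r=1$, since padding each $L_i$ with zero columns changes neither $M$ nor $p(B)$.

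Let $\Sigma_\epsilon=\mathrm{Id}$, and use $m=\lfloor d/d_b\rfloor$ copies of each of $e_1,\dots,e_{d_b}$, padded with zero columns.

For the supremum, let the first column of $B$ be $\sqrt x\,\mathbf 1$ with $x$ sufficiently large, and let the other columns be zero. Steps 3 and 4 apply with $k=d_b$, $\chi=1$ and $\mathcal N=m^{d_b}$. Then (23) and (24) give $\log p(B)-M\ge d_b\log m-O(d_b)$.

For the infimum with $a<1$, take $B=0$. Let $t=m^{1/a-\varepsilon}$ with $\varepsilon>0$ small. Each sensor contributes to $p(B)$ a factor proportional to

$$\mathrm E(1+T_i)^{-n/2}\le t^{-n/2}+\Pr(\gamma\le t)^m\le t^{-n/2}+\exp(-m^{a\varepsilon}/C).$$

Its corresponding factor in $e^{\Phi(0)}\le e^M$ is $(1+m)^{-n/2}$. Hence, for large $m$,

$$\log p(B)-M\le-\frac{nd_b}2\Big(\frac1a-1-\varepsilon\Big)\log m+O(d_b).$$

Let $\varepsilon\downarrow0$. For $a\ge1$, the zero lead-field gives $\log p(B)=M$, which suffices. ∎
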